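# Approximation schemes for the multiple knapsack problem with deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple knapsack problem (MKP) we select items of maximum total profit that fit into $m$ bins with given capacities. If the bins are read as the free intervals of a machine with reservations, then MKP asks for the most profitable jobs that can be finished by one common deadline. We ask whether the efficient approximation scheme (EPTAS) for MKP survives when every item has its own deadline.

We show that it does if no deadline lies strictly inside a bin, that is, if each item is restricted to a prefix of an ordered list of bins. Sizes, profits, capacities and the number of bins are arbitrary. For one machine with arbitrary deadlines and any number of reservations we obtain a PTAS. The best previous ratios known to us for these problems are about $1-1/e$. If the prefixes may be taken from two different orders of the bins, then there is no PTAS unless $P=NP$.

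## 1 Introduction

An instance of MKP consists of a set $A$ of $n$ items with positive sizes $s(a)$ and profits $p(a)$, and a set $B$ of $m$ bins with capacities $c(b)$. For $X\subseteq A$ we write $s(X)$ and $p(X)$ for the total size and profit. Jansen [10] motivates MKP by scheduling with reservations: the bins are the intervals in which a machine is free, and all jobs have the same deadline. In this application it is natural to give each job its own deadline.

So let the bins be pairwise disjoint time intervals $b=[start(b),end(b))$ of length $c(b)$, and let each item have a deadline $d(a)$. A *packing* assigns pairwise disjoint intervals to some of the items. The interval of $a$ has length $s(a)$, lies in one bin and ends no later than $d(a)$. Let $OPT$ be the maximum profit of a packing. The *density* of $a$ is $p(a)/s(a)$.

We call an instance *aligned* if no deadline lies in the interior of a bin. Aligned instances are exactly the instances of MKP with bins $b_1,\dots,b_m$ in which each item $a$ may use only a prefix $b_1,\dots,b_{j(a)}$. Such restrictions are also called inclusive. They cover any number of machines with reservations, as long as no deadline falls strictly inside a free interval: we simply list the free intervals by their right ends.

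A polynomial-time approximation scheme (PTAS) finds a solution of profit at least $(1-\epsilon)OPT$ in polynomial time for each fixed $\epsilon>0$. It is efficient (an EPTAS) if its running time is $f(1/\epsilon)\,poly(|I|)$, where $|I|$ is the input length. Our question is whether the EPTAS for MKP extends to individual deadlines.

**Results.** Without deadlines, Chekuri and Khanna [3] found a PTAS and excluded a fully polynomial scheme unless $P=NP$. Jansen [10, 11] found an EPTAS.

With deadlines, schemes are known in special cases. Sahni [16] gave a fully polynomial scheme for one bin. Kacem, Kellerer and Lanuel [12] gave a PTAS for a constant number of reservations. Kellerer, Leung and Li [14] gave a PTAS for aligned instances with identical capacities and $p(a)=s(a)$.

For arbitrary bins and profits, the best guarantees we know come from more general assignment problems. They are $1-1/e-\epsilon$ by Fleischer et al. [8] combined with [16], and $1-1/e$ plus a small constant for aligned instances by Feige and Vondrák [7]. Recent work on throughput maximization allows release dates but has no reservations. It treats unit profits [1, 4] or a constant number of distinct release dates or deadlines [13].

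We prove the following results. All algorithms are deterministic.

**Theorem 1.1** *There is an EPTAS for aligned instances, that is, for MKP with prefix restrictions. Its running time is $2^{2^{O(\log(1/\epsilon)/\epsilon^4)}}\cdot poly(|I|)$.*

**Theorem 1.2** *There is a PTAS for one machine with arbitrary deadlines and any number of reservations. If all densities lie within a factor $R\ge2$ of each other, then running time $2^{(R/\epsilon)^{O(1/\epsilon^3)}}\cdot poly(|I|)$ suffices.*

**Theorem 1.3** *Suppose that two orders of the bins of an MKP instance are given, and that each item is restricted to a prefix of one of them. This problem has no PTAS unless $P=NP$, even if $p(a)=s(a)$ for all items.*

The dependence on $\epsilon$ is much worse than for MKP. We do not obtain an EPTAS when both deadlines and densities are arbitrary, and we do not treat several machines with deadlines inside their free intervals.

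**Techniques.** The schemes in [3, 10] round the capacities, using that the content of a bin can be moved to any larger bin. With deadlines the new bin must also be earlier. If the capacities grow with time, no such move is available.

We therefore start from the densities. If they are similar, then we can shorten the bins until their total capacity is proportional to $OPT$, and afterwards it suffices to count lost volume. We solve a configuration LP for blocks of consecutive bins. In the rounding, items whose deadline lies in their block are kept, and all other items are exchanged.

For general instances we show that items of very different densities hardly compete, except in the first few bins of each capacity class. All other bins can be offered to every density group at once. The few exceptional bins are divided by dynamic programming.

Several ingredients come from earlier work. Emptying a few bins to make room, and keeping only the smallest items of each rounded profit, are ideas from [3, 10]. Configuration LPs over blocks and larger windows, with a reassignment of the non-local jobs, come from throughput maximization [5, 9, 1]. Bounded densities were used for unsplittable flow in [2]. Related hardness results for the makespan appear in [15].

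**Organization of the paper.** Section 2 provides two tools for a constant number of bins. Section 3 treats similar densities. Section 4 reduces general instances to this case, and Section 5 proves Theorem 1.3.

Throughout, $k\ge10$ is an integer and $\delta=1/k$. The $O$-notation hides absolute constants, and in the end we take $k=\Theta(1/\epsilon)$. A loss of profit is *negligible* if it is $O(\delta)OPT$. Whenever an algorithm chooses from a list, it tries all choices and keeps the best result. Random experiments occur only in existence proofs, where we use $(1-\delta)^{k^2}\le\delta$. Note that moving an item to an earlier free position never violates its deadline.

## 2 Instances with a constant number of bins

Consider $h$ bins, a set $A'$ of items partitioned into $\kappa$ *types*, and a length $\lambda>0$. A *skeleton* places a sequence of entries into each bin, from the left end and without idle time. An entry is an item of $A'$ or a *cell*, which is an empty interval of length $\lambda$. The entries must fit, no item may occur twice, and all items must meet their deadlines.

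A skeleton $\Sigma'$ *dominates* $\Sigma$ if it arises by replacing items with items of the same type and no larger size, and shifting the entries to the left. In particular, no cell starts later in $\Sigma'$ than in $\Sigma$.

**Lemma 2.1** *In time $(2h\kappa K)^{O(K)}poly(|I|)$ we can compute a list of skeletons such that every skeleton with at most $K$ entries is dominated by a member of the list.*

**Proof:** Enumerate the sequence of types and cells in each bin, and fill the entries in time order. At an item entry that starts at time $t$, branch over the $K$ smallest items of the required type with $t+s(a)\le d(a)$, or over all of them if there are fewer. Keep the feasible outcomes.

Given $\Sigma$, we modify its items in the same order. The current item satisfies the deadline condition, because its start has only moved to the left. If it is not one of the items we branch on, then one of these $K$ items does not occur among the other entries. We substitute it and shift the following entries to the left. The final skeleton is in the list. $\square$

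**Lemma 2.2** *Suppose that there are $h$ bins, that every packing contains at most $K\ge h$ items of a given set $A_0\subseteq A$, and that no item outside $A_0$ has its deadline before the end of the last bin. Then we can compute a packing of profit at least $(1-4\delta)OPT$ in time $(kK)^{O(kK)}poly(|I|)$.*

**Proof:** Choose $Q$ with $OPT\le Q\le2\,OPT$ among $O(\log 2n)$ values, and delete the items of profit above $Q$. Let $A'$ consist of $A_0$ and all items of profit above $\delta Q/h$. A packing contains at most $K'=K+kh$ items of $A'$. Give $a\in A'$ the type $\lfloor p(a)K'/(\delta Q)\rfloor$ and apply Lemma 2.1 without cells.

For each skeleton in the list, solve the fractional knapsack problem for $A\setminus A'$ and the total remaining capacity. Pour its solution into the bins and delete the at most $h$ split or fractional items. Consider the skeleton that dominates the $A'$-part of an optimum packing. It loses at most $\delta Q$ through the types, and the deleted items cost at most $\delta Q$. $\square$

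## 3 Instances with similar densities

In this section the deadlines are arbitrary, and the densities lie within an integer factor $R\ge2$. We scale the profits and round them down to powers of $1+\delta$. With negligible loss we obtain
$$s(a)/(2R)\le p(a)\le s(a)\qquad\text{for all } a\in A.$$

### 3.1 Shortening the bins

**Lemma 3.1** *In polynomial time we can shorten or delete bins such that their total capacity $C$ is at most $6k^2R\cdot OPT$ and the optimum drops by at most $\delta\,OPT$.*

**Proof:** We process the bins one by one and build a set $X_b$ that can be packed into $b$. These sets may overlap. An item is *available* for $b$ if it can be packed alone into $b$ and occurs in fewer than $k^2$ of the previous sets. Place the largest available item at the start of $b$. Then append further available items as long as one of them fits and meets its deadline. With $u=s(X_b)$, keep only the initial part of $b$ of length $\min\{c(b),3u\}$.

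An available item $a\notin X_b$ has $s(a)\le u$ and could not be appended. Hence $\min\{d(a),end(b)\}<start(b)+2u$. So every packing of available items into $b$ has size at most $u+2u$, and after a left shift it fits into the shortened bin.

The union of the sets $X_b$ can be packed, so it has size at most $2R\cdot OPT$. Each item lies in at most $k^2$ sets, which gives the bound on $C$.

Now fix an optimum packing. Independently for each bin $b$, use $X_b$ with probability $\delta$, and otherwise use those items of the optimum in $b$ that were available for $b$. Remove duplicates. An item of the optimum that was available for its bin is packed with probability at least $1-\delta$. Any other item of the optimum lies in $k^2$ sets and is missed with probability at most $(1-\delta)^{k^2}\le\delta$. $\square$

We keep the number $C$ fixed and define
$$\eta=\delta^3/R,\qquad \Gamma=\eta^{-k},\qquad H=5\Gamma^7,\qquad N=H^k,\qquad \theta=\eta^2/N .$$
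Since $\eta C\le6\delta\,OPT$, deleting items of total size $O(\eta C)$ is negligible.

### 3.2 Modifying the bins

The *span* of a set $T$ of bins is the smallest interval that contains them, and $end(T)$ is its right end. We modify the instance in four steps.

**(a) Huge items and bins.** Choose $r\in\{1,\dots,k\}$. Delete all items and bins whose size or capacity lies in $(\theta^rC,\theta^{r-1}C]$, and all items larger than $C$. Put $\gamma=\theta^{1-r}$ and $\lambda=\eta C/\gamma$. Items and bins larger than $C/\gamma$ are *huge*. All others are at most $\theta C/\gamma=\eta\lambda/N$.

Apply Lemma 2.1 to the huge bins and huge items, with the profits as types and $K=2\gamma/\eta$. Choose a skeleton from the list and pack its items permanently. Delete the other huge items and replace the huge bins by the cells of the skeleton.

**(b) Levels.** Choose $u\in\{0,\dots,k-1\}$ and delete the bins, other than cells, with $\lfloor\log_{1/\eta}c(b)\rfloor\equiv u\pmod k$. For $L=\eta^{-u-1}\Gamma^i$ with $i\in\mathbb Z$, *level $L$* consists of the bins with capacity in $[L,\eta\Gamma L)$, other than cells, and the items with size in $[\eta L,\eta\Gamma L)$. Each remaining item, and each remaining bin other than a cell, has exactly one level. The cells form an extra level above all others.

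An item is *large* in the bins of its own level and *small* in the bins of higher levels. It does not fit into lower levels. A small item in $b$ has size at most $\eta c(b)$, and a bin holds at most $\Gamma$ large items. The items of a level have at most $1+\log_{1+\delta}(2R\Gamma)\le\Gamma$ different profits.

**(c) Segments.** Each cell is a *segment* on its own. We process the other levels from top to bottom. The right ends of the segments of higher levels split the bins of the current level into runs. Cut each run into segments of exactly $N$ consecutive bins, and delete the fewer than $N$ bins that are left over.

**(d) Blocks and windows.** For $0\le j\le k$, cut each segment of $N$ bins into parts of $H^j$ consecutive bins, and let $P_j(b)$ be the part that contains $b$. Choose $j\in\{1,\dots,k\}$. The parts with $H^{j-1}$ bins are the *blocks*, and those with $H^j$ bins are the *windows*. A cell is a block and a window on its own.

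The construction has the following property.

$(*)$ The interior of the span of a window contains no right end of a window of the same level, and no right end of a segment of a higher level.

Consider an item $a$ packed into a bin with block $U$, window $W$ and segment $T$. We call the packing *regular* if each such item satisfies one of the following conditions:

- it is large and $d(a)<end(U)$, in which case it is *local*;
- it is large and $d(a)\ge end(W)$, in which case it is *remote*;
- it is small and $d(a)\ge end(T)$.

**Lemma 3.2** *For one of the choices in (a)–(d), the items of the skeleton together with some regular packing have profit $(1-O(\delta))OPT$.*

**Proof:** We carry an optimum packing through the four steps.

In (a), each packed item is affected for at most two values of $r$, so some $r$ causes negligible loss. There are fewer than $\gamma$ huge bins and fewer than $\gamma$ packed huge items. Hence the huge items leave fewer than $2\gamma$ gaps in the huge bins. Cut each gap into cells and a remainder shorter than $\lambda$. This gives at most $\gamma/\eta$ cells. The items in the gaps that do not lie inside one cell have total size at most $2\gamma\lambda+2(\gamma/\eta)\eta\lambda=4\eta C$. We delete them and shift to the left. The result is a skeleton, and a dominating skeleton has the same profit and can take over the contents of its cells.

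In (b), some $u$ causes negligible loss.

For (c), let $c_L$ be the largest capacity in level $L$, or zero if the level has no bins. Geometric sums give
$$\sum_{L'<L}c_{L'}\le2\eta L\qquad\text{and}\qquad\sum_Lc_L\le2\eta\lambda/N .$$
Each segment creates at most one additional run in every lower level. The capacity deleted from these runs is at most $2\eta NL$ for a segment of level $L$, and at most $2\eta\lambda$ for a cell. In both cases this is at most $2\eta$ times the capacity of the segment. The first runs of all levels cost another $2\eta\lambda$. The total is $O(\eta C)$.

In (d), a large item $a$ in $b$ is neither local nor remote only if $end(P_{j-1}(b))\le d(a)<end(P_j(b))$. This holds for at most one $j$. So for some $j$ these items can be deleted with negligible loss.

It remains to move the small items. Fix a level and let $V=Nc_L$, or $V=\lambda$ for the cells. Write the small items packed in this level on a line, starting at $0$, in time order and without gaps. Each bin owns the interval that its small items cover. Now shift all items by $V$ to the left. If an item lies inside the interval of one bin, put it into that bin after the large items. Otherwise delete it.

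No bin receives more small volume than it had. A segment owns an interval of length at most $V$, so every kept item moves to an earlier segment, which ends before its deadline. We lose volume at most $V$, plus one small item per bin. Over all levels this is at most $\lambda+2\eta\lambda+\eta C=O(\eta C)$. $\square$

### 3.3 Linear program relaxation

A *configuration* for a block $U$ is a set $X$ of items, possibly empty, that has a regular packing into $U$. We fix one such packing. The following LP is a relaxation of the problem of finding a best regular packing:
$$
\begin{aligned}
\max\ \textstyle\sum_{U,X}p(X)\,y_{U,X}&\\
\textstyle\sum_Xy_{U,X}&=1&&\text{for each block }U,\\
\textstyle\sum_{U}\sum_{X\ni a}y_{U,X}&\le1&&\text{for each item }a,\\
y_{U,X}&\ge0.
\end{aligned}
$$

**Lemma 3.3** *We can compute a feasible solution $y$ of value at least $(1-5\delta)OPT(LP)$ in time $(k\Gamma N)^{O(k\Gamma N)}poly(|I|,\gamma/\eta)$.*

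**Proof:** We use approximate separation as in [8]. The dual minimizes $\sum_Uz_U+\sum_aw_a$ subject to $z,w\ge0$ and $z_U\ge\sum_{a\in X}(p(a)-w_a)$ for all $U$ and $X$. Whether an item is allowed in a bin of a regular packing depends only on the block. So Lemma 2.2 with $K=\Gamma N$ maximizes the right-hand side within a factor $1-4\delta$.

Run the ellipsoid method with this oracle and the additional constraint that the dual objective is at most $v$. If it accepts $(z,w)$, then $(z/(1-4\delta),w)$ is feasible, and so $OPT(LP)\le v/(1-4\delta)$. Otherwise it produces polynomially many configurations on which the primal, with the empty configurations added, has value at least $v$. Binary search on $v$ completes the proof. $\square$

### 3.4 Rounding the LP solution

Fix a window $W$ of level $L$ that is not a cell. It has $H$ blocks and $M\ge H$ bins. Put $\Delta_W=M/\Gamma^2\ge1$.

For each profit $\pi$, make a *list* of the items of level $L$ with profit $\pi$, sorted by nondecreasing size. For a set $P$ of items, let $loc_W(P)$ and $rem_W(P)$ be the numbers of local and of remote occurrences of items of $P$ in the configurations for $W$, weighted by $y$.

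We now choose one configuration for each block of $W$. The corresponding counts in the chosen configurations are denoted by $loc'_W$ and $rem'_W$. The *free space* of a bin is its capacity minus the size of its large items in the chosen configuration.

**Lemma 3.4** *We can choose the configurations such that, for every prefix and every suffix $P$ of each list,*
$$|loc'_W(P)-loc_W(P)|\le3\Delta_W\qquad\text{and}\qquad|rem'_W(P)-rem_W(P)|\le3\Delta_W,$$
*and such that the total free space in $W$ is at least the $y$-weighted size of the small items in $W$.*

**Proof:** Each item has weight at most $1$, and all large occurrences together have weight at most $\Gamma M=\Gamma^3\Delta_W$. So each list can be cut into at most $\Gamma^3+1$ consecutive sublists of $loc_W$-weight at most $\Delta_W+1\le2\Delta_W$. Do the same for $rem_W$.

Consider the nonnegative vectors on the support of $y$ in $W$ that sum to $1$ in each block and that preserve the weights of all these sublists and the weighted size of the small items. We do not impose the item constraints of the LP. Besides the block equations there are at most $2\Gamma(\Gamma^3+1)+1\le5\Gamma^4$ equations. Hence in a vertex of this polytope at most $5\Gamma^4$ blocks are fractional.

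A prefix or suffix cuts at most one sublist of each kind. So passing to the vertex changes its two weights by at most $2\Delta_W$. The fractional blocks contain at most $5\Gamma^4M/H=M/\Gamma^3$ bins, and their large items have weight at most $\Delta_W$. We give these blocks the empty configuration. Their whole capacity then becomes free space, which proves the last claim. $\square$

The deadline of a local item lies in the interior of the span of its block. So an item is local for at most one block. We pack the local items of the chosen configurations permanently, shifted to the left in their bins.

The remote items of the chosen configurations are not packed. Each of their occurrences becomes a *slot*, which can take any item of the same level and profit that is no larger and has deadline at least $end(W)$. The free space of a bin can take small items whose deadline is at least the end of the segment. A cell consists entirely of free space. All these items may be placed after the local items in any order.

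### 3.5 Selecting the items

We use the following form of the rounding theorem of Shmoys and Tardos [17]. Suppose that items are assigned fractionally to containers, each item with total weight at most $1$. Then in polynomial time we can find an integral assignment of at least the same profit that uses only pairs of positive weight. A container of total weight $w$ receives at most $\lceil w\rceil$ items. Without its largest item, its load is at most its fractional load.

**Lemma 3.5** *We can fill the slots and the free space such that, together with the local items, the profit is at least the value of $y$ minus $10\eta C$.*

**Proof:** Let $x(a,W')$ be the weight of the remote or small occurrences of item $a$ in window $W'$, and let $x(a)=\sum_{W'}x(a,W')$.

First we assign these weights inside each window $W$. The weight of the small items is spread over the bins in proportion to their free space. It fits by Lemma 3.4. For every suffix $P$ of a list we have $rem_W(P)\le rem'_W(P)+3\Delta_W$. So a greedy pass from the end of the list assigns all but $3\Delta_W$ of its remote weight to slots that are large enough, with weight at most $1$ per slot.

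This assignment may use items that are already packed, and we now replace them. For a window $W$ that is not a cell, let $A(W,\pi)$ be the set of items of its level with profit $\pi$ whose deadline lies in the interior of the span of $W$. These sets are disjoint and contain all local items. By $(*)$, all items of $A(W,\pi)$ are allowed as remote or small items in the same windows. For every prefix $P$ of $A(W,\pi)$ in list order,
$$\sum_{a\in P}x(a)\le|P|-loc_W(P)\le\bigl(|P|-loc'_W(P)\bigr)+3\Delta_W .$$
The term in parentheses is the number of unpacked items in $P$. So a greedy pass from the start of the list hands all but $3\Delta_W$ of the weight of $A(W,\pi)$ to unpacked items of this set, each of which receives weight at most $1$. Weight is handed only to items that are no larger, and it keeps its destination. Items outside all sets $A(W,\pi)$ keep their weights. We obtain a feasible fractional assignment of unpacked items.

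For each $W$ and $\pi$ we have lost weight at most $3\Delta_W$ three times: among the local items, in the slots and in the replacement. There are at most $\Gamma$ profits, each at most $\eta\Gamma L$. So the loss for $W$ is at most $9\Delta_W\eta\Gamma^2L=9\eta ML$. Over all windows this is at most $9\eta C$.

Finally we apply the rounding theorem, with the slots and the free spaces as containers. Each slot receives at most one item. From each free space we delete the largest item, which costs at most $\eta C$ in total. $\square$

The algorithm for similar densities is as follows.

1. Round the profits and shorten the bins (Section 3.1).
2. For each choice in steps (a)–(d) of Section 3.2:
   - solve the LP approximately (Section 3.3);
   - choose one configuration per block and pack its local items (Section 3.4);
   - fill the slots and the free space (Section 3.5).
3. Return the best packing found.

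By Lemmas 3.1–3.5 the total loss is negligible. We have $N=\eta^{-O(k^2)}$ and $\gamma\le\eta^{-O(k^3)}$, and the huge items have $O(k\log(R\gamma))$ types. This gives the following result, which is the second part of Theorem 1.2.

**Theorem 3.6** *If the densities lie within a factor $R$, then we can compute a packing of profit $(1-O(\delta))OPT$ in time $2^{(kR)^{O(k^3)}}poly(|I|)$.*

## 4 General instances

We now allow arbitrary densities. Delete the items that cannot be packed alone, and let $p_{max}$ be the largest remaining profit. Delete the items of profit below $\delta p_{max}/n$ and round all profits down to powers of $1+\delta$. The loss is negligible, and the profits now lie within a factor $2kn$.

### 4.1 Groups and plans

Put $G=4k^2$ and $R=G^k$. Choose a residue modulo $k$ and delete the items for which $\lfloor\log_G(p(a)/s(a))\rfloor$ has this residue. For some choice the loss is negligible. The deleted ranges split the other items into nonempty *groups* $A_1,A_2,\dots$ in order of increasing density. Within a group the densities lie within a factor $R$. For $g<g'$, every item of $A_{g'}$ is at least $G^{g'-g}$ times as dense as every item of $A_g$.

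**Lemma 4.1** *Let $X_g\subseteq A_g$ for all $g$. Simultaneously delete every $X_g$ with $s(X_g)\le3k\,s(X_{g'})$ for some $g'>g$. This removes at most a $\delta$-fraction of the total profit. The sizes of consecutive surviving nonempty sets decrease by a factor larger than $3k$.*

**Proof:** If $X_g$ is deleted because of $X_{g'}$, then $p(X_g)\le3kG^{g-g'}p(X_{g'})$. So $X_{g'}$ is charged at most $3k/(G-1)\le\delta$ times its own profit. The second claim is the deletion rule. $\square$

A *class* consists of the bins with capacity in $[2^i,2^{i+1})$ for some $i\in\mathbb Z$. The first $k$ bins of each class are *special*, and all other bins are *ordinary*.

A *plan* gives each group $g$ a set $J_g$ of intervals inside special bins, such that all these intervals are pairwise disjoint. Let $val_g(J_g)$ be the optimum for the items $A_g$ when the bins are the intervals of $J_g$ together with *all* ordinary bins. The *value* of the plan is $\sum_gval_g(J_g)$. Theorem 3.6 approximates each term. Although every ordinary bin is offered to every group, the resulting packings can be combined.

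**Lemma 4.2** *Given a plan and a packing for each of its groups, we can compute in polynomial time one packing with at least $1-2\delta$ times their total profit.*

**Proof:** In each ordinary bin $b$, apply Lemma 4.1 to the sets that the groups pack into $b$. The first surviving set stays in place. The other surviving sets form a *bundle* of size at most $c(b)/(3k-1)\le c(b)/(2k)$, which we take out.

Number the bins of each class in time order. Empty the bins whose numbers have the residue modulo $k$ that carries the least profit. Every ordinary bin has an emptied bin among its $k$ predecessors in its class, and we move its bundle there. An emptied bin $b'$ receives at most $k$ bundles, each of size at most $c(b')/k$. All of them move to an earlier time. $\square$

It remains to find a plan of value $(1-O(\delta))OPT$.

### 4.2 Restricting the solution

Let $\rho$ be the largest power of two that is at most $R^{-2}$, and put
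$$q=\log_2(4/\rho^2),\qquad h=k^2+kq .$$
Then $h\le10k^3$, and hence $h\rho R\le\delta$.

A *scale* is a power of two. A pair $(g,S)$ is *admissible* if $S$ is a scale and $A_g$ contains an item with size in $(S/2n,S]$. There are $O(n\log2n)$ admissible pairs. For fixed $S$, the items that witness admissibility have densities within a factor $4kn^2$. So only $O(\log2n)$ groups are admissible with $S$.

A special bin is *wide for $S$* if its capacity is at least $2S$. Let $Z(S)$ consist of the special bins with capacity in $[\rho S,2S)$ and the first $k^2$ wide bins. Then $|Z(S)|\le h$. As $S$ decreases, a bin can leave $Z(S)$ only by being wide and having $k^2$ wide predecessors. After that it never returns.

**Lemma 4.3** *There are a packing of profit $(1-O(\delta))OPT$ and admissible pairs $(g,S_g)$, at most one per group and one for each group that is used, with the following properties.*

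1. *The scales $S_g$ strictly decrease with $g$.*
2. *The packed items of $A_g$ have total size at most $S_g$, and the only special bins they use are those in $Z(S_g)$.*
3. *Deleting items of total size $O(h\rho S_g)$ from every group $g$ is negligible.*

**Proof:** Apply Lemma 4.1 to the parts $X_g\subseteq A_g$ of an optimum packing. For each surviving nonempty part, let $S_g$ be $s(X_g)$ rounded up to a power of two. The pairs are admissible and satisfy property 1. Items of $A_g$ with total size $xS_g$ have profit at most $2xR\,p(X_g)$. Since $h\rho R\le\delta$, property 3 follows.

The special bins of capacity below $\rho S_g$ have total capacity at most $2k\rho S_g$. We delete the items of $A_g$ from them.

Next, mark each special bin independently with probability $\delta$ and delete its content. Move the items of $A_g$ that lie in wide bins outside $Z(S_g)$ to a marked bin among the first $k^2$ wide bins. If there is no such marked bin, delete them. Each item is lost with probability at most $2\delta$. A marked bin $b$ receives volume at most $\sum_{g:\,2S_g\le c(b)}S_g\le c(b)$, because the scales are distinct powers of two. $\square$

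### 4.3 Aligned instances

In an aligned instance, $val_g$ depends only on the lengths and the bins of the intervals, not on their positions inside the bins. So we only have to divide the capacity of each special bin.

Fix an admissible pair $(g,S)$ and a bin $b\in Z(S)$. An item of $A_g$ is *high* if its size lies in $[\rho S,S]$. High items have $O(k\log(R/\rho))$ different profits. For each profit, the $1/\rho$ smallest high items that may use $b$ are *candidates* (all of them if there are fewer).

A *share* is a number at most $S$ that is a sum of at most $1/\rho$ terms, each equal to $\rho S$ or to the size of a candidate. There are at most $F=2^{O(\log(1/\rho)/\rho)}$ shares. A nonzero share is at least $\rho S$.

An *allocation* is a sequence of admissible pairs $(g,S)$, with $g$ strictly increasing and $S$ strictly decreasing, together with a share of each bin in $Z(S)$ for each pair. The shares of a bin must sum to at most its capacity. An allocation defines a plan, whose value we count only over the groups in the sequence.

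Subtract the shares from the capacities in the order of the sequence. A nonzero share at scale $S$ is *tight* if the residual capacity before it is less than $2S$. If the residual capacity is at least $2S$, then after any share it is still at least $S$, and hence at least twice the next scale. So from then on all shares fit and none is tight.

**Lemma 4.4** *There is an allocation of value $(1-O(\delta))OPT$ in which every bin has at most $h$ tight shares.*

**Proof:** Take the packing of Lemma 4.3. It contains at most $1/\rho$ high items of $A_g$. If a high item in $b\in Z(S_g)$ is not a candidate for $b$, then one of the $1/\rho$ candidates with the same profit is unpacked, and we substitute it.

Round the total size of the other items of $A_g$ in $b$ down to a multiple of $\rho S_g$. These items fit into the rounded volume after we delete a subset of size at most $2\rho S_g$. The loss is negligible by property 3. The space that $A_g$ now needs in $b$ is a share.

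In each bin with more than $k$ nonzero shares, take the one among the first $k$ whose content has the least profit. Set it to zero and delete its content. The loss is at most a $\delta$-fraction. If this share had scale $S$, then the residual capacity never drops below $\rho S$. So later tight shares have scales in $(\rho S/2,S)$, and the bin has at most $k+q\le h$ tight shares. $\square$

**Proof of Theorem 1.1:** We search the allocations of Lemma 4.4 by dynamic programming. A state consists of the last pair $(g,S)$ and two numbers for each $b\in Z(S)$: its residual capacity $r_b$, which may be $\infty$, and the number of its tight shares, which may not exceed $h$. Starting from an empty state, a transition works as follows.

1. Choose an admissible pair $(g',S')$ with $g'>g$ and $S'<S$. In the first transition any admissible pair is allowed.
2. Forget the bins outside $Z(S')$. The bins that enter are still untouched, since no bin returns, and they get $r_b=c(b)$.
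3. Replace every $r_b\ge2S'$ by $\infty$.
4. Choose shares $x_b\le r_b$, subtract them and update the counters. The gain is the profit that Theorem 3.6 finds for $A_{g'}$ with these shares and the ordinary bins.

Every path is an allocation, and the allocation of Lemma 4.4 is a path. We compute a path of maximum gain and apply Lemma 4.2. The total loss is negligible.

It remains to count the reachable states. A finite value $r_b$ arises from $c(b)$ by subtracting at most $h$ tight shares. If a share $x$ at scale $S$ is tight at residual capacity $r$, then $\rho S\le x\le r<2S$. Given $r$, this leaves at most $q$ scales, $O(\log2n)$ groups per scale and $F$ shares per group. Hence each admissible pair has at most $(qF\log2n)^{O(h^2)}$ states. Since $(\log2n)^x\le x^{O(x)}n$ for $x\ge2$, the number of states and transitions is $F^{O(h^2)}poly(n)$.

With $R=(4k^2)^k$, each call of Theorem 3.6 takes time $2^{2^{O(k^4\log k)}}poly(|I|)$, and a bound of the same form holds for the whole algorithm. $\square$

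### 4.4 Arbitrary deadlines

Now the positions inside the special bins matter. Put $K=\rho^{-2}$ and $K'=k^2+qK$. The *basic lengths* are the item sizes and the numbers $S$ and $\rho S$ for admissible pairs $(g,S)$. Let $\mathcal T$ be the set of points obtained by adding at most $K^2$ basic lengths, with repetitions, to the start of a bin. For fixed $k$ this set has polynomial size.

**Lemma 4.5** *There is a plan of value $(1-O(\delta))OPT$ such that*

1. *each $J_g$ has at most $K+1$ intervals;*
2. *each interval of $J_g$ is preceded by at most $K'$ intervals of groups $g'<g$;*
3. *all endpoints lie in $\mathcal T$.*

**Proof:** We start with the packing of Lemma 4.3 and change it only in the special bins.

*Forming pieces.* Call an item of $A_g$ *low* if its size is less than $\rho^2S_g$. Every other item in a special bin is a *piece* on its own, and its *due time* is its completion time.

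For $b\in Z(S_g)$ and $i\ge1$, let $t_i$ be the first time at which the processed volume of the low items of $A_g$ in $b$ reaches $i\rho S_g$. Put $t_i=\infty$ if this never happens. For each finite $t_i$, create a piece of length $\rho S_g$ with due time $t_i$. It contains the low items of $A_g$ in $b$ that run entirely between $t_i$ and $t_{i+1}$. The low items in special bins that belong to no piece have total size at most $h\rho S_g+\rho^{-1}\rho^2S_g$, and we delete them.

The pieces of $b$ that are due by a time $t\ge start(b)$ have total length at most $t-start(b)$. So if we place them from the left in order of due times, each ends by its due time, and all deadlines are met. Group $g$ now has at most $K$ pieces. Each has length at least $\rho^2S_g$, and their total length is at most $S_g$.

*Limiting the overlap of groups.* Call one of these pieces *long for $g$* if its length is at least $2S_g$. Mark each piece independently with probability $\delta$ and turn it into empty space. For each group $g$, look at the first $k^2$ pieces that are long for $g$, or at all of them if there are fewer.

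- If one of them is marked, let $e_g$ be the first marked one. Remove the pieces of $g$ after $e_g$, and put their contents into one new piece of length $S_g$ inside $e_g$.
- If there are $k^2$ of them and none is marked, delete the pieces of $g$ after the last of them.

Inside a marked piece we arrange the new pieces by increasing length. They fit, since their lengths are distinct powers of two and at most half its length. Each item is lost with probability at most $2\delta$, so we can fix an outcome with negligible loss. Property 1 holds, and the pieces of $g$ have total length at most $2S_g$.

For property 2, consider a piece of $g$. It is preceded by at most $k^2$ old pieces that are long for $g$. An old piece of a group $g'<g$ that is not long for $g$ satisfies $S_g<S_{g'}<2S_g/\rho^2$, and there are at most $qK$ such pieces. A new piece of a group $g'<g$ lies in $e_{g'}$, which is marked and long for $g$. By the two rules, no piece of $g$ lies after $e_{g'}$, and inside $e_{g'}$ a piece of $g$ would come before that of $g'$. This proves property 2.

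*Rounding the endpoints.* Shift the pieces to the left until no gaps remain, and number them within each bin. Delete the pieces whose numbers have the residue modulo $k$ that carries the least profit.

Let $x$ be a deleted piece of group $g$, and consider all pieces of its bin up to and including $x$, as they were before the deletion. Those from groups of scale at most $\rho^2S_g/4$ have total length at most $\rho^2S_g$, which is at most the length of $x$. By properties 1 and 2, there are at most $K'+q(K+1)$ others. Adding only their lengths to the start of the bin therefore gives a point in the closure of $x$. Shift the at most $k-1$ pieces between $x$ and the next deleted piece so that they start at this point.

Every endpoint is now the start of a bin plus at most $K'+q(K+1)+k\le K^2$ basic lengths. The pieces form the required plan. $\square$

**Proof of Theorem 1.2:** We process the groups in order. A state $(g,\tau,\mathcal J)$ contains a time $\tau\in\mathcal T\cup\{\pm\infty\}$ by which all intervals of later groups must end. It also contains the set $\mathcal J$ of those intervals of the groups $1,\dots,g$ that start before $\tau$. We allow only states with $|\mathcal J|\le K'$ and begin with $(0,\infty,\emptyset)$.

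A transition chooses a set $J_{g+1}$ of at most $K+1$ disjoint intervals in special bins. They have their endpoints in $\mathcal T$, end by $\tau$ and avoid $\mathcal J$. The transition also chooses a new time $\tau'\le\tau$ and updates $\mathcal J$. Its gain is the profit that Theorem 3.6 finds for $val_{g+1}(J_{g+1})$.

Every complete path is a plan. The plan of Lemma 4.5 is such a path: take for $\tau$ the latest right end of an interval of a later group, or $-\infty$ if there is none, and use property 2. There are $|I|^{2^{O(k\log k)}}$ states and transitions. A path of maximum gain and Lemma 4.2 give a packing of profit $(1-O(\delta))OPT$. $\square$

## 5 Instances with two orders

We use the following theorem of Feige [6]. For 3-CNF formulas in which every variable occurs exactly five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

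Give each occurrence its own variable and link the five copies by a cycle of implications. An assignment that violates $z$ new clauses yields one that violates at most $5z$ old clauses. After negating some variables, every variable occurs twice positively and once negatively. So the problem stays NP-hard for such formulas, with some gap $\epsilon_0>0$ and at most three literals per clause.

**Proof of Theorem 1.3:** Number the variables $v=1,\dots,\nu$ and the clauses $j=1,2,\dots$. There are between $\nu$ and $3\nu$ clauses. Put $\xi=1/(1000\nu^2)$. We create the following items, with profits equal to their sizes.

- Variable $v$ has six items of size $2+\xi(5v+x)$, with *offsets* $x=0,0,1,1,2,4$.
- A clause $j$ with $r$ literals has $r$ items of size $3+\xi(5j+x)$. One of them, the *witness*, has offset $x=1$, and the others have offset $0$.

We create the following bins.

- Variable $v$ has a *private* bin of capacity $6+\xi(15v+4)$.
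- An occurrence of $v$ in clause $j$ has a bin of capacity $5+\xi(5v+5j+x)$, where $x=1$ for a positive and $x=4$ for a negative occurrence.

The first order sorts all bins by variable. The items of $v$ may use its prefix that ends with the bins of $v$. The second order sorts the occurrence bins by clause and puts the private bins last. The items of clause $j$ may use its prefix that ends with the bins of $j$.

The integer parts of the sizes sum to $21\nu$, and so do those of the capacities. The fractional parts of all sizes sum to less than $1$.

Suppose that the formula is satisfiable. For a true variable, put the offsets $0,0$ into its positive bins, $4$ into its negative bin and $1,1,2$ into its private bin. For a false variable, use $1,1$, then $2$, then $0,0,4$. Put each witness into the bin of a true literal of its clause, and the other clause items into the remaining bins of the clause. All items are packed, so $OPT\ge21\nu$.

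Conversely, call a bin *full* if the integer parts of its items sum to the integer part of its capacity. A full private bin holds three variable items. A full occurrence bin holds one variable item and one clause item. By the prefix restrictions, the indices of these items are at least those of the bin. A larger index would add at least $5\xi$ and exceed the capacity. So a full bin holds only items of its own variable and clause.

Call a variable *good* if its four bins are full. They then hold exactly its six items. Suppose that the negative bin of a good variable holds a witness. Then the item with offset $4$ must lie in the private bin, together with both items of offset $0$. The positive bins therefore hold the items of offset $1$, and they cannot hold a witness.

Set a variable to false exactly if its negative bin holds a witness. If all variables of a clause are good, then its witness lies in one of its bins, and the corresponding literal is true. So if $z$ bins are not full, at most $3z$ clauses are violated.

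If every assignment violates an $\epsilon_0$-fraction of the clauses, then $z\ge\epsilon_0\nu/3$ in every packing. Hence $OPT\le21\nu-\epsilon_0\nu/3+1$. A PTAS would distinguish the two cases. $\square$
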